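# A Dai–Liao Conjugate Gradient Method with the Exact Newton Parameter: Convergence for Coercive Analytic Convex Functions and Failure for a Smooth One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Li, and Pham choose the Dai–Liao parameter by matching the search direction with the Newton direction. To save work, they then replace the Hessian using a modified secant equation. We ask whether the method that they approximate, the one with the true Hessian, converges. We consider convex functions with a bounded level set and Wolfe or exact line searches, and we assume no bound on the parameter. (i) The Hessian method converges on every such function that is real analytic, in any dimension, even if the Hessian is singular at some points. This covers Daniel's method of 1967 without restarts and without uniform convexity. (ii) Analyticity cannot be weakened to infinite differentiability: on a strictly convex $C^\infty$ function of two variables, the method can converge to a nonstationary point. (iii) The secant method converges whenever the gradient is locally Lipschitz.

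## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and continuously differentiable, and consider the problem

$$\min f(x),\qquad x\in\mathbb R^n. \tag{1}$$

We write $g=\nabla f$ and, when it exists, $G=\nabla^2f$. A subscript $k$ on $f,g,G$ means evaluation at $x_k$. A conjugate gradient (CG) method for (1) has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{2}$$

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Two of the oldest formulas for $\beta_k$ are those of Hestenes and Stiefel [1] and of Daniel [2]:

$$\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm D}=\frac{g_k^TG_kd_{k-1}}{d_{k-1}^TG_kd_{k-1}}.$$

Dai and Liao (DL) [3] imposed the conjugacy condition

$$d_k^Ty_{k-1}=-t\,g_k^Ts_{k-1}, \tag{3}$$

which gives

$$\beta_k(t)=\frac{g_k^Ty_{k-1}-t\,g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

Hager and Zhang [4] showed that $t=\theta\|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}$ gives sufficient descent when $\theta>1/4$. Another principle is to make $d_k$ imitate the Newton direction; see Andrei [5] and Lotfi and Hosseini [6].

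Lu, Li, and Pham [7] combine these two ideas. They derive a value of $t$ that contains $G_k$. Because $G_k$ is expensive, they eliminate it with the modified secant equation of Wei, Li, and Qi [8]. They then impose the Hager–Zhang value as a lower bound, and their analysis assumes that the resulting parameter is bounded above.

This derivation treats the Hessian formula as the ideal and the secant formula as its cheaper substitute. *Does the ideal method converge on convex functions?*

With exact line searches the ideal method is Daniel's. Daniel [2] proved convergence when the Hessian is bounded and uniformly positive definite, and Cohen [9] studied the local rate of the restarted method. We know of no global convergence theorem for the unrestarted method that allows a singular Hessian. The CG counterexamples of Powell [10] and Diao [11] are nonconvex and concern secant formulas. The theory of Absil, Mahony, and Andrews [12] for analytic functions requires, for line search methods, that the angle between $d_k$ and $-g_k$ stay away from a right angle. No such bound is available here.

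Our main result, Theorem 3, is that the ideal method converges on every real-analytic convex function with a bounded level set. In a failing run, the Hessian would have to almost annihilate the unit search direction at every late iterate. We show that the search lines of such a run converge, and that they do so too quickly to be compatible with analyticity.

Theorem 4 shows that the result is false for $C^\infty$ functions. Its closest predecessors are the examples of Mascarenhas [13] and of Jarre and Toint [14], in which Newton's method with a line search converges to a nonstationary point. Those of [14] are strictly convex and $C^2$. The connection is close, because in the plane Daniel's direction after an exact step is parallel to the Newton direction. Our example is $C^\infty$, starts with steepest descent, and also covers the safeguarded DL parameter with inexact steps.

Section 2 defines the methods and estimates the secant error. Section 3 proves convergence, and Section 4 gives the counterexample.

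## 2. DL Conjugate Gradient Methods with the Newton Parameter

The Newton direction $d=-G_k^{-1}g_k$ satisfies $d^TG_ks_{k-1}=-g_k^Ts_{k-1}$. Let $z_k$ be $G_ks_{k-1}$ or an approximation of it. If $d_{k-1}^Tz_k>0$, the matching condition

$$d_k^Tz_k=-g_k^Ts_{k-1} \tag{4}$$

determines the coefficient

$$\hat\beta_k=\frac{g_k^Tz_k-g_k^Ts_{k-1}}{d_{k-1}^Tz_k}.$$

We consider a Hessian version (HDL) and a secant version (SDL):

$$\text{HDL: } z_k=G_ks_{k-1},\qquad\qquad \text{SDL: } z_k=y_{k-1}+\rho_ks_{k-1}, \tag{5}$$

where

$$\rho_k=\frac{\max\{\vartheta_k,0\}}{\|s_{k-1}\|^2},\qquad \vartheta_k=2(f_{k-1}-f_k)+(g_{k-1}+g_k)^Ts_{k-1}.$$

When $g_k^Ts_{k-1}\ne0$, there is a unique $\hat t_k$ with $\beta_k(\hat t_k)=\hat\beta_k$. For HDL and SDL, respectively, this is the parameter derived in equations (19) and (25) of [7]. As in [7], we fix $\theta>1/4$ and use

$$t_k^*=\max\Big\{\hat t_k,\ \theta\frac{\|y_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}\Big\}. \tag{6}$$

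The second entry of the maximum gives the coefficient

$$\beta_k^\theta=\frac{g_k^Ty_{k-1}-\theta r_k\|y_{k-1}\|^2}{d_{k-1}^Ty_{k-1}},\qquad r_k=\frac{g_k^Td_{k-1}}{d_{k-1}^Ty_{k-1}}.$$

Thus the method takes

$$\beta_k=\begin{cases}\min\{\hat\beta_k,\beta_k^\theta\},& g_k^Ts_{k-1}>0,\\ \max\{\hat\beta_k,\beta_k^\theta\},& g_k^Ts_{k-1}<0,\\ \hat\beta_k,& g_k^Ts_{k-1}=0.\end{cases} \tag{7}$$

The last line is our convention: it retains (4) when $\hat t_k$ is undefined. If $d_{k-1}^Tz_k=0$, we take $\beta_k=\beta_k^\theta$.

Fix $0<c_1<c_2<1$. A step is *admissible* if it is exact, meaning that it minimizes $f$ on the search ray, or if it satisfies the Wolfe conditions

$$f_{k+1}\le f_k+c_1\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge c_2g_k^Td_k. \tag{8}$$

The line search of Yuan, Wei, and Lu [15], which is used in [7], is

$$\begin{aligned}f_{k+1}&\le f_k+\delta\alpha_kg_k^Td_k+\alpha_k\min\{-\delta_1g_k^Td_k,\ \delta\alpha_k\|d_k\|^2/2\},\\ g_{k+1}^Td_k&\ge\sigma g_k^Td_k+\min\{-\delta_1g_k^Td_k,\ \delta\alpha_k\|d_k\|^2\},\end{aligned} \tag{9}$$

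where $0<\delta_1<\delta<1/2$ and $\delta<\sigma<1$. Its steps are admissible with $c_1=\delta-\delta_1$ and $c_2=\sigma$.

> **Algorithm 1: HDL and SDL.**
>
> Step 0: given $x_0$, put $d_0=-g_0$ and $k=0$. If $g_0=0$, stop.
>
> Step 1: find an admissible step $\alpha_k$ and put $x_{k+1}=x_k+\alpha_kd_k$.
>
> Step 2: increase $k$ by one. If $g_k=0$, stop.
>
> Step 3: form $d_k$ from (2), (5), and (7), and return to Step 1.

Taylor's formula bounds the secant error in terms of the step length. For convex functions it can also be bounded in terms of function values. Put

$$D(x',x)=f(x')-f(x)-g(x)^T(x'-x)\ge0,$$

and note that

$$D(x',x)+D(x,x')=(g(x')-g(x))^T(x'-x). \tag{10}$$

**Theorem 1.** *Let $f$ be convex on $\mathbb R^n$ with a locally Lipschitz gradient, and let $X$ be bounded. There is a constant $C$ such that, for $x,x'\in X$,*

$$\|g(x')-g(x)\|^2\le C\,D(x',x). \tag{11}$$

*If $f\in C^4$, then also*

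$$\|g(x')-g(x)-G(x)(x'-x)\|^2\le C\|x'-x\|^2D(x',x). \tag{12}$$

*Proof.* We use Glaeser's inequality [16] in the following form. Suppose that $F\ge0$, that $\nabla F$ is $M$-Lipschitz on the closed unit ball about $\xi$, and that $\|\nabla F(\xi)\|\le M$. Evaluating $F$ at $\xi-\nabla F(\xi)/M$ gives $\|\nabla F(\xi)\|^2\le2MF(\xi)$.

Taking $F=D(\cdot,x)$ and $\xi=x'$ gives the standard inequality (11). For (12), fix $s=x'-x\neq0$ and take

$$F(\xi)=D(\xi+s,\xi)=\int_0^1(1-a)\,s^TG(\xi+as)s\,da.$$

The integral shows that we may take $M=C\|s\|^2$ at $\xi=x$. Since $\nabla F(x)=g(x+s)-g(x)-G(x)s$, inequality (12) follows. ∎

## 3. Convergence Analysis

**Assumption 1.** The function $f$ is convex on $\mathbb R^n$, its gradient is locally Lipschitz, and $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption 2.** The function $f$ is real analytic on $\mathbb R^n$.

Assumption 1 holds throughout this section, and we consider only runs that do not terminate. We write

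$$\gamma_k=-g_k^Td_k,\qquad \psi_k=\frac{\gamma_k}{\|d_k\|},\qquad \Delta_k=f_k-f_{k+1},\qquad f_\infty=\lim f_k.$$

The letter $C$ denotes constants that may depend on $f$ and on the run, but not on any iteration index.

**Remark 1.** The values $f_k$ decrease, and $f_k-\min f\le\|g_k\|\operatorname{diam}\Omega$. To prove that $f_k\to\min f$, it therefore suffices to exclude the existence of $\tau>0$ with

$$\|g_k\|\ge\tau\quad\text{for all }k. \tag{13}$$

### 3.1. Descent Properties and the Secant Method

The first lemma combines the descent argument of [4] with Zoutendijk's estimate.

**Lemma 1.** *SDL is well defined, and so is HDL if $f\in C^2$. For both methods, with $\lambda=1-1/(4\theta)$,*

$$\gamma_k\ge\lambda\|g_k\|^2,\qquad d_k^Ty_k\ge(1-c_2)\gamma_k,\qquad |r_{k+1}|\le C, \tag{14}$$

$$\psi_k^2\le C\Delta_k,\qquad \min\{D(x_{k+1},x_k),D(x_k,x_{k+1})\}\le\Delta_k/c_1. \tag{15}$$

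*Proof.* The first inequality in (14) holds for $k=0$. Suppose that it holds for $k$. Admissible steps exist because $\Omega$ is bounded. Both kinds of step satisfy the second condition in (8), which gives the second inequality in (14). Hence

$$r_{k+1}=1-\gamma_k/d_k^Ty_k\in[-c_2/(1-c_2),1).$$

By (7),

$$\beta_{k+1}g_{k+1}^Td_k\le\beta_{k+1}^\theta g_{k+1}^Td_k=r_{k+1}g_{k+1}^Ty_k-\theta r_{k+1}^2\|y_k\|^2\le\frac{\|g_{k+1}\|^2}{4\theta}.$$

This completes the induction.

Let $L$ be a Lipschitz constant of $g$ on $\Omega$. A Wolfe step satisfies $(1-c_2)\gamma_k\le L\alpha_k\|d_k\|^2$, so $\Delta_k\ge c_1(1-c_2)\psi_k^2/L$. An exact step decreases $f$ at least as much as a Wolfe step. Finally, a Wolfe step has $D(x_{k+1},x_k)\le\alpha_k\gamma_k\le\Delta_k/c_1$, and an exact step has $D(x_k,x_{k+1})=\Delta_k$. ∎

Under (13), Lemma 1 gives

$$\gamma_k\ge\lambda\tau^2,\qquad \frac1{\|d_k\|}\le C\psi_k,\qquad \sum_k\psi_k^2<\infty. \tag{16}$$

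The secant method can now be treated by an argument of a familiar type (compare [17]). We include it for comparison.

**Theorem 2.** *Under Assumption 1, SDL satisfies $f_k\to\min f$.*

*Proof.* Suppose that (13) holds. We have $\vartheta_k=D(x_{k-1},x_k)-D(x_k,x_{k-1})$, so (10) gives $0\le\rho_k\le L$. In particular, $d_{k-1}^Tz_k\ge d_{k-1}^Ty_{k-1}$. By (14) and (16), both $\hat\beta_k$ and $\beta_k^\theta$ are bounded in absolute value by

$$C\|y_{k-1}\|+C\alpha_{k-1}|r_k|.$$

The first term tends to zero by (11) and (15). The second vanishes after an exact step, and after a Wolfe step $\alpha_{k-1}\le\Delta_{k-1}/(c_1\lambda\tau^2)$. Thus $\beta_k\to0$. Then $d_k$ is bounded by (2), contrary to (16). ∎

### 3.2. Consequences of Analyticity

Let Assumption 2 hold. If $D(x',x)=0$ for distinct $x,x'\in\Omega$, then $f$ is affine on the segment between them. By analyticity it is affine on the whole line, which is impossible because $\Omega$ is bounded. In particular, the minimizer is unique.

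The Łojasiewicz inequality [18, Theorem 6.4] states that if $F_1,F_2$ are continuous subanalytic functions on a compact subanalytic set, and $F_2$ vanishes wherever $F_1$ does, then $|F_2|^m\le C|F_1|$ for some $m$. We can therefore fix $m\ge3$ such that

$$\|x'-x\|^m\le C\,D(x',x)\le C\|g(x')-g(x)\|,\qquad x,x'\in\Omega. \tag{17}$$

The second inequality follows from (10).

The next lemma is a standard fact of tame geometry. We will use it as in Yomdin's quantitative Sard theorem [19].

**Lemma 2.** *Let Assumption 2 hold and let $B$ be a closed ball. There are constants $N,C$ with the following property. Let $X\subset B$ be a closed ball or a closed segment, let $\|v\|\le2$, and let $\varepsilon\ge0$. Then*

$$\{x\in X:\|G(x)v\|\le\varepsilon\}$$

*has at most $N$ connected components. Any two points of one component are joined within it by a path of length at most $C\operatorname{diam}X$.*

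*Proof.* These compact sets form a family definable in the o-minimal structure $\mathbb R_{\rm an}$ [20], with parameters $X,v,\varepsilon$. By the trivialization and triangulation theorems [21, Chapters 8 and 9], each member is homeomorphic to one of finitely many finite simplicial complexes, by a homeomorphism that depends definably on the parameters. This gives $N$.

Two points in one component of such a complex are joined by a broken line with a bounded number of vertices. The images of these broken lines form a definable family of paths. By cell decomposition [21, Chapter 3], each path splits into a uniformly bounded number of arcs on which every coordinate is monotone. Each arc has length at most $n\operatorname{diam}X$. ∎

We also need a variant of the Bochnak–Łojasiewicz inequality [22].

**Lemma 3.** *Let Assumption 2 hold, fix $v_*\in\mathbb R^n$, and put $F(x,x',v)=(g(x')-g(x))^Tv$. For every $\varepsilon>0$ there is $\kappa>0$ such that*

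$$|F|\le\varepsilon\big(\|G(x)v\|+\|G(x')v\|\big)+\kappa^{-1}\|g(x')-g(x)\|\,\|v-v_*\|$$

*whenever $x,x'\in\Omega$, $\|v\|\le2$, and $|F|\le\kappa$.*

*Proof.* Suppose that this fails for some $\varepsilon$. Let $\Sigma$ be the set of $(x,x',v,\kappa)$ with $x,x'\in\Omega$, $\|v\|\le2$, $0<|F|\le\kappa$, and

$$\varepsilon\|G(x)v\|\le|F|,\qquad \varepsilon\|G(x')v\|\le|F|,\qquad \|g(x')-g(x)\|\,\|v-v_*\|\le\kappa|F|.$$

This set is semianalytic, and by compactness its closure contains a point with $\kappa=0$. The curve selection lemma [23] gives an analytic curve that starts at this point when $a=0$ and lies in $\Sigma$ for small $a>0$.

Along the curve, $F$ vanishes at $a=0$ but not identically. Comparing leading terms of power series gives

$$|a\dot F|\ge|F|/2,\qquad a\|\dot v\|\le C\|v-v_*\|$$

for small $a>0$. On the other hand,

$$\dot F=(G(x')v)^T\dot x'-(G(x)v)^T\dot x+(g(x')-g(x))^T\dot v.$$

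Hence $|a\dot F|\le C(a/\varepsilon+\kappa(a))|F|$, which is a contradiction as $a\to0$. ∎

### 3.3. Global Convergence of the Hessian Method

In Lemmas 4–6, Assumptions 1 and 2 hold, and we consider a run of HDL that satisfies (13).

**Lemma 4.** *We have $\|G_kd_k\|\le C\gamma_k$.*

*Proof.* Let $k\ge1$, and write $g,G,d,s,y$ for $g_k,G_k,d_{k-1},s_{k-1},y_{k-1}$.

If $\beta_k=\hat\beta_k$, then $g^TGd=\beta_kd^TGd+g^Td$. Since $\gamma_k=\|g\|^2-\beta_kg^Td$, we obtain

$$d_k^TGd_k=g^TGg-\beta_k^2d^TGd-2\beta_kg^Td\le g^TGg+2\gamma_k.$$

As $G$ is positive semidefinite and bounded, (16) gives $\|Gd_k\|^2\le C\,d_k^TGd_k\le C\gamma_k^2$.

If $\beta_k=\beta_k^\theta$, then $|\beta_k|\le C\|y\|/d^Ty$. By (10)–(12), both $\|y\|$ and $\|Gs\|$ are at most $C\sqrt{s^Ty}$. Therefore

$$\|Gd_k\|\le\|Gg\|+C\frac{\|y\|\,\|Gs\|}{s^Ty}\le C.$$

The conclusion again follows from (16). ∎

Define $q\in(1,2)$ by $1/q=1/2+1/m$. The strict inequality $q<2$ is essential in Lemma 6.

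**Lemma 5.** *There are an index $K_0$ and scalar multiples $v_k$ of $d_k$, for $k\ge K_0$, such that $1/2\le\|v_k\|\le2$. For $k>K_0$, the vector $v_k-v_{k-1}$ is a multiple of $g_k$, and*

$$\|v_k-v_{k-1}\|+|g_k^Tv_k|+\|G_kv_k\|+\|G_kv_{k-1}\|\le C\psi_k. \tag{18}$$

*Moreover, the quantities*

$$S_K=\Big(\sum_{k\ge K}\psi_k^q\Big)^{1/q},\qquad T_K=\Big(\sum_{k\ge K}\|y_k\|^q\Big)^{1/q}$$

*are finite and satisfy $0<S_K\le CT_K\to0$.*

*Proof.* By (2) and (16),

$$\beta_k^2\|d_{k-1}\|^2=\|d_k\|^2-2\gamma_k+\|g_k\|^2=(1+e_k)\|d_k\|^2,\qquad |e_k|\le C\psi_k^2.$$

Choose $K_0$ so that all products $\prod_{K_0<j\le k}(1+e_j)$ lie in $[1/4,4]$. Then $\beta_k\ne0$ for $k>K_0$. Put

$$v_k=\frac{d_k}{\|d_{K_0}\|\,\beta_{K_0+1}\cdots\beta_k}.$$

Since $\|v_{k-1}\|^2=(1+e_k)\|v_k\|^2$, the norms lie in $[1/2,2]$. Also,

$$v_k-v_{k-1}=\pm\frac{\|v_k\|}{\|d_k\|}\,g_k.$$

Now (18) follows from (16) and Lemma 4.

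Apply (12) and (17) to $x_k,x_{k+1}$ in the order that attains the minimum in (15). Since $s_k$ is parallel to $v_k$, (18) gives

$$\|y_k\|\le C\|s_k\|\big(\psi_k+\psi_{k+1}+\Delta_k^{1/2}\big),\qquad \|s_k\|\le C\Delta_k^{1/m}.$$

By (15), $\|y_k\|^q\le C(\Delta_k+\Delta_{k+1})$, which is summable. Finally, $0<(1-c_2)\psi_k\le\|y_k\|$ by (14). ∎

The triangle inequality bounds the total movement of $v_k$ by $C\sum\psi_k$. The next lemma improves this $\ell^1$ norm to the $\ell^q$ norm.

**Lemma 6.** *The vectors $v_k$ converge to a limit $v_*$. For all sufficiently large $K$,*

$$\|v_k-v_*\|\le CS_K\qquad(k\ge K). \tag{19}$$

*Proof.* For a sequence $w$ and an integer interval $I=[i,j]$ with $i<j$, define the $q$-variation

$$V(w;I)=\max_{i=k_0<\dots<k_p=j}\Big(\sum_{l=1}^p\|w_{k_l}-w_{k_{l-1}}\|^q\Big)^{1/q}.$$

It is zero for a one-point interval, and $V^q$ is superadditive over adjacent intervals. Put $\Psi_I=\max_{k\in I}\psi_k$. We use two tools.

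The first is Young's inequality [24], applied entrywise. Since $2/q>1$, any $n\times n$ matrices $P_k$ and vectors $w_k$ satisfy

$$\Big\|\sum_{k=i+1}^j(P_k-P_i)(w_k-w_{k-1})\Big\|\le C_{q,n}V(P;I)V(w;I).$$

Let $P_k$ be the orthogonal projector onto $g_k^\perp$. By (13), $V(P;I)\le CV(g;I)$. If each $w_k-w_{k-1}$ is a multiple of $g_k$, the sum on the left equals $-P_i(w_j-w_i)$. For such a sequence,

$$\|w_j-w_i\|\le C|g_i^T(w_j-w_i)|+CV(g;I)V(w;I). \tag{20}$$

The second tool is elementary. Suppose that $I$ is divided into at most $N$ classes, with $\|w_k-w_l\|\le\varepsilon$ whenever $k,l$ are in the same class. Then

$$\|w_j-w_i\|\le N\Big(\varepsilon+\max_{i\le k<j}\|w_{k+1}-w_k\|\Big). \tag{21}$$

To see this, jump from $i$ to the last index of its class, advance by one index, and repeat until $j$ is reached. No class is used twice.

Now fix $K>K_0$. Write $s_k=a_kv_k$, and for $k\ge K$ put

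$$A_k=\sum_{K\le l<k}a_l,\qquad b_k=x_k-A_kv_k.$$

Thus $b_k$ is a point on the $k$th search line, and

$$b_K=x_K,\qquad x_{k+1}=b_k+A_{k+1}v_k,\qquad b_k-b_{k-1}=-A_k(v_k-v_{k-1}). \tag{22}$$

In particular, (20) applies to both $v$ and $b$.

Let $M=2(\operatorname{diam}\Omega+1)$, and let $\eta\in(0,1]$ be a small constant. For large $K$, we prove by induction on $J\ge K$ that

$$V(g;[K,J])\le\eta,\qquad |A_k|\le M\quad(K\le k\le J). \tag{23}$$

This holds for $J=K$. Assume it for $J$, and let $I=[i,j]\subset[K,J]$ with $i<j$. The constants below do not depend on $\eta,K,J,I$.

*Step 1: the directions.* By (17) and (23), the points $x_k$, $k\in I$, lie in a ball of radius $C\eta^{1/m}$ about $x_i$. By (18),

$$\|G_kv_i\|\le C(\Psi_I+V(v;I))\qquad(k\in I).$$

The function $x\mapsto g(x)^Tv_i$ has gradient $G(x)v_i$. Integrating along the paths of Lemma 2, we can divide $I$ into at most $N$ classes, within each of which

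$$|(g_k-g_l)^Tv_i|\le C\eta^{1/m}(\Psi_I+V(v;I)).$$

Put $\xi_k=g_i^T(v_k-v_i)$. Then

$$|\xi_k+g_k^Tv_i|=|g_k^Tv_k-(g_k-g_i)^T(v_k-v_i)|\le C\Psi_I+\eta V(v;I).$$

Hence $|\xi_k-\xi_l|\le C\Psi_I+C\eta^{1/m}V(v;I)$ within each class. Also $\xi_i=0$, and $|\xi_{k+1}-\xi_k|\le C\Psi_I$ for $i\le k<j$. Applying (21) to $\xi$ and then (20) to $v$ gives

$$\|v_j-v_i\|\le C\Psi_I+C\eta^{1/m}V(v;I).$$

Take the $\ell^q$ norm of this inequality over the intervals of a partition of $[K,J]$. Each index belongs to at most two of the intervals, so

$$V(v;[K,J])\le CS_K+C\eta^{1/m}V(v;[K,J]).$$

For small $\eta$, it follows that

$$V(v;[K,J])\le CS_K. \tag{24}$$

*Step 2: the positions of the lines.* By (18), $|g_k^Tv_l|\le C(\Psi_I+V(v;I))$ for $k,l\in I$. Since $|A_i|,|A_j|\le M$, we get

$$|g_k^T(b_j-b_i)-g_k^T(x_j-x_i)|\le C(\Psi_I+V(v;I))\qquad(k=i,j).$$

Convexity gives

$$g_i^T(x_j-x_i)\le f_j-f_i\le g_j^T(x_j-x_i).$$

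Together with $\|g_j-g_i\|\le\eta$, these inequalities yield

$$|g_i^T(b_j-b_i)|\le f_i-f_j+C(\Psi_I+V(v;I))+\eta V(b;I).$$

Apply (20) to $b$, take $\ell^q$ norms over a partition, and use (24). For small $\eta$, the term containing $V(b;[K,J])$ can be absorbed, and

$$V(b;[K,J])\le C(f_K-f_\infty+S_K). \tag{25}$$

We now fix $\eta$ small enough for Steps 1 and 2.

*Step 3: the gradients.* Put $E=\Psi_I+V(v;I)+V(b;I)$. For $k\in I$, the point $\bar x_k=b_i+A_kv_i$ lies on the segment $X=\{x_i+av_i:|a|\le2M\}$. All such segments lie in a fixed ball, on which $g$ and $G$ are Lipschitz. By (18) and (23),

$$\|x_k-\bar x_k\|\le CE,\qquad \|G(\bar x_k)v_i\|\le CE.$$

By Lemma 2, the points $\bar x_k$ lie in at most $N$ subsegments of $X$ on which $\|G(x)v_i\|\le CE$. On each subsegment $g$ varies by at most $CE$, because

$$\frac d{da}g(x_i+av_i)=G(x_i+av_i)v_i.$$

So $I$ splits into at most $N$ classes within which $\|g_k-g_l\|\le CE$. By (21),

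$$\|g_j-g_i\|\le C\Big(E+\max_{i\le k<j}\|y_k\|\Big).$$

Take $\ell^q$ norms over a partition once more. By (24), (25), and Lemma 5,

$$V(g;[K,J])+V(b;[K,J])\le CR_K,\qquad R_K=T_K+f_K-f_\infty. \tag{26}$$

*Step 4: completing the induction.* By (26) and (22),

$$V(g;[K,J+1])\le V(g;[K,J])+\|y_J\|\le CR_K,$$

$$|A_{J+1}|\le2\|x_{J+1}-b_J\|\le2(\operatorname{diam}\Omega+CR_K).$$

Since $R_K\to0$, these bounds give (23) for $J+1$ whenever $K$ exceeds a threshold independent of $J$.

Thus (24) holds for all large $K$ and all $J\ge K$. Since $S_K\to0$, the sequence $v_k$ is Cauchy, and (19) follows. ∎

**Theorem 3.** *Let $f$ be convex and real analytic on $\mathbb R^n$, with $\{x:f(x)\le f(x_0)\}$ bounded. For every $\theta>1/4$ and every choice of admissible steps, HDL either terminates at the unique minimizer of $f$ or converges to it.*

*Proof.* Suppose that (13) holds, and let $v_*$ be given by Lemma 6. Apply Lemma 3 at $(x_k,x_{k+1},v_k)$. There $F=y_k^Tv_k\to0$, and (14) gives $|F|\ge(1-c_2)\psi_k/2$. By (18),

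$$\|G_kv_k\|+\|G_{k+1}v_k\|\le C(\psi_k+\psi_{k+1}).$$

Fix $\varepsilon$ in Lemma 3 sufficiently small, and use (19). For all large $K$ and all $k\ge K$, we obtain

$$\psi_k\le\tfrac14(\psi_k+\psi_{k+1})+C\|y_k\|S_K.$$

Taking $\ell^q$ norms over $k\ge K$ gives

$$S_K\le\tfrac12S_K+CT_KS_K.$$

This is impossible, since $0<S_K<\infty$ and $T_K\to0$. By Remark 1, $f_k\to\min f$. The iterates converge because $\Omega$ is compact and the minimizer is unique. ∎

**Corollary 1.** *Under the assumptions on $f$ in Theorem 3, Daniel's method with exact line searches and no restarts terminates at the minimizer or converges to it. Here $\beta_k^{\rm HS}$ is used at any iteration where the denominator of $\beta_k^{\rm D}$ vanishes. In particular, this holds for every coercive convex polynomial.*

*Proof.* After an exact step, $\beta_k^\theta=\beta_k^{\rm HS}$, and $\hat\beta_k=\beta_k^{\rm D}$ whenever the latter is defined. ∎

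**Remark 2.** The proof of Theorem 3 uses the formula for $\beta_k$ only through Lemmas 1 and 4. It therefore applies to any method (2) with admissible steps and sufficient descent for which (13) implies $\|G_kd_k\|\le C\gamma_k$.

## 4. A Smooth Counterexample

This section shows that Assumption 2 cannot be replaced by $f\in C^\infty$.

**Theorem 4.** *Let $\theta>1/4$, $0<c_1<1/2$, and $c_1<c_2<1$. For every sufficiently small $\varepsilon\ge0$, there are a strictly convex $f\in C^\infty(\mathbb R^2)$, with bounded Hessian and bounded level sets, and a run of HDL on $f$ with the following properties.*

*(i) Every $G_k$ is positive definite, and $\beta_k=\hat\beta_k$ for all $k\ge1$.*

*(ii) Every step satisfies (8) and $0\le g_{k+1}^Td_k\le\varepsilon|g_k^Td_k|$. The steps are exact if $\varepsilon=0$, and $g_{k+1}^Td_k>0$ for all $k$ if $\varepsilon>0$.*

*(iii) The iterates converge, but $\|g_k\|\ge1$ for all $k$.*

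With $c_1=\delta$, property (ii) implies (9). For $\varepsilon=0$ the run is Daniel's method. For $\varepsilon>0$ the parameter (6) is defined at every iteration, so the failure does not depend on our conventions.

### 4.1. The Iterates

Let $\omega\in(1/2,1)$, $c=1-\omega$, and $\varepsilon\in[0,1/2]$. Define

$$\mu_k=\frac{\omega^k}{\sqrt{(1-\varepsilon)\omega}},\qquad \nu_k=(1-\varepsilon)\mu_{k+1},$$

$$u_k=\frac c{k+1},\qquad \ell_k=u_k+u_{k+1},\qquad w_k=1+\sum_{j\ge k}\ell_j\nu_j.$$

Then

$$\mu_0\nu_0=1,\qquad \mu_k\le2\omega^k,\qquad \nu_k\le\omega^k,\qquad \ell_k\le2c\le1,\qquad 1\le w_k\le3.$$

Put

$$x_k=((-1)^ku_k,\ w_k),\qquad p_k=-((-1)^k,\ \nu_k).$$

We have $x_{k+1}=x_k+\ell_kp_k$ and $x_k\to(0,1)$.

### 4.2. The Objective Function

For $z\ge0$, let

$$\Phi(z)=(1-\varepsilon)^2\omega z+\frac{\varepsilon(1-\varepsilon)(1+\omega)z}{1+(1-\varepsilon)z}.$$

This function is smooth and increasing, and $0<\Phi(z)\le z$ for $z>0$. Define

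$$\chi(u)=\Phi\big(\mu_0^2\,\omega^{2(c/|u|-1)}\big)\quad(u\ne0),\qquad \chi(0)=0.$$

Then $\chi$ is even, $C^\infty$, increasing in $|u|$, and at most $16$. Also $\chi(u_k)=\Phi(\mu_k^2)$. Put $h_k=u_k-u_{k+1}=c/((k+1)(k+2))$ and

$$M_k=\mu_kw_k-\mu_{k+1}w_{k+1}-\int_{u_{k+1}}^{u_k}\chi(u)\,du.$$

The difference of the first two terms is at least $c\mu_k$. The integral is at most $c\mu_k^2/2\le c\mu_k$. Hence $0\le M_k\le6\omega^k$.

Fix a nonnegative $C^\infty$ function $\zeta$ with compact support in $(0,1)$ and integral $1$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and

$$\varphi''(u)=\chi(u)+\sum_{k\ge0}\frac{M_k}{h_k}\,\zeta\Big(\frac{|u|-u_{k+1}}{h_k}\Big).$$

The $j$th derivative of the $k$th term is $O(\omega^k(k+1)^{2j+2})$, uniformly in $u$ and $\varepsilon$. Thus $\varphi$ is even and $C^\infty$, and $\varphi''\le L$ for some $L\ge1$ that is independent of $\varepsilon$. Also $\varphi''>0$ away from $0$. Telescoping gives $\varphi'(u_k)=\mu_kw_k$. Since every term of the series vanishes at $u_k$, we have $\varphi''(u_k)=\Phi(\mu_k^2)$.

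Our objective is

$$f(u,w)=\varphi(u)+\tfrac12w^2.$$

It is strictly convex and coercive, its Hessian is bounded by $L$, and

$$g_k=w_k((-1)^k\mu_k,\ 1),\qquad G_k=\operatorname{diag}(\Phi(\mu_k^2),\,1). \tag{27}$$

### 4.3. Proof of Theorem 4

Property (iii) and the positive definiteness of $G_k$ follow from (27). It remains to verify that the points $x_k$ form a run of HDL with the stated steps and coefficients.

*The line search.* By (27),

$$-g_k^Tp_k=w_k(\mu_k+\nu_k),\qquad g_{k+1}^Tp_k=\varepsilon\mu_{k+1}w_{k+1}. \tag{28}$$

This gives the assertions about slopes in (ii), including the second condition in (8). Since $\varphi(u_k)\ge\varphi(u_{k+1})$, we have $f_k-f_{k+1}\ge w_{k+1}\ell_k\nu_k$. Also $w_k/w_{k+1}\le1+2c$. Therefore

$$\frac{f_k-f_{k+1}}{-g_k^Ts_k}\ge\frac{(1-\varepsilon)\omega}{2(1+2c)}.$$

Fix $\omega$ so close to $1$ that the right side exceeds $c_1$ for all small $\varepsilon$.

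*The directions.* Since $\mu_0\nu_0=1$, we have $d_0=-g_0=\mu_0w_0p_0$. Let $k\ge1$, and suppose that $d_{k-1}$ is a positive multiple of $p_{k-1}=((-1)^k,-\nu_{k-1})$. Put

$$\kappa_k=\frac{w_k(1+\mu_k\nu_{k-1})}{\nu_{k-1}+\nu_k}\ge\frac12.$$

Comparing coordinates gives

$$\kappa_kp_k=-g_k+(\mu_kw_k-\kappa_k)p_{k-1},$$

so $\kappa_kp_k$ has the form required by (2). The definition of $\Phi$ gives

$$\Phi(\mu_k^2)=\nu_k\nu_{k-1}+\varepsilon\mu_kw_k/\kappa_k.$$

By (27) and (28),

$$\kappa_kp_k^TG_kp_{k-1}=\kappa_k\big(\nu_k\nu_{k-1}-\Phi(\mu_k^2)\big)=-\varepsilon\mu_kw_k=-g_k^Tp_{k-1}.$$

This is the matching condition (4). Hence $\kappa_kp_k=-g_k+\hat\beta_kd_{k-1}$.

*The safeguard.* If $\varepsilon=0$, then (7) selects $\hat\beta_k$. Suppose that $\varepsilon>0$. We have

$$-p_k^Ty_{k-1}=\mu_kw_k+\mu_{k-1}w_{k-1}-\nu_k(w_{k-1}-w_k)\ge\mu_kw_k.$$

By (3) and (28),

$$\hat t_k=\frac{-\kappa_kp_k^Ty_{k-1}}{g_k^Ts_{k-1}}\ge\frac{\kappa_k}{\varepsilon\ell_{k-1}}\ge\frac1{2\varepsilon}.$$

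Convexity and the bound on the Hessian give $\|y_{k-1}\|^2\le Ls_{k-1}^Ty_{k-1}$. So $t_k^*=\hat t_k$ whenever $\varepsilon\le1/(2\theta L)$. In both cases $d_k=\kappa_kp_k$, which completes the induction. ∎

## 5. Conclusion

On convex functions with a bounded level set, the DL method with the exact Newton parameter converges if the function is real analytic, and it can fail if the function is only $C^\infty$. The same holds for Daniel's method. The secant replacement in [7] was introduced to reduce cost, but it also removes this failure: by Theorem 2, SDL minimizes the function of Section 4 from every starting point.

Theorem 3 gives no rate of convergence and says nothing about nonconvex functions. The counterexample uses negative coefficients $\beta_k$, so it does not settle the $C^\infty$ case for variants that truncate $\beta_k$ at zero.
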